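# PIECEWISE CONSTANT MULTIPLIERS AND A POLYNOMIAL-TIME ADDITIVE APPROXIMATION SCHEME FOR NONCONVEX QUADRATIC PROGRAMS ON A BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function is to be minimized over the Euclidean unit ball of $R^n$ subject to $m$ quadratic inequalities, all the functions being bounded by 1 on the ball. No convexity or constraint qualification is assumed, and $m$ is arbitrary. We show that, if the problem is feasible, a point which violates no constraint by more than $\varepsilon$, and whose value exceeds the optimum by at most $\varepsilon$, can be found deterministically in time $(m+1)^{O(1/\varepsilon^2)}$ times a polynomial in the input length. Behind this is a duality theorem. A system of such inequalities having no $\varepsilon$-approximate solution is refuted by multipliers that are constant on each of $(m+1)^{O(1/\varepsilon^2)}$ polyhedra, and also by polynomial multipliers of degree $O(\varepsilon^{-2}\log(m+1))$. Neither bound involves $n$. Rockafellar's augmented Lagrangian with penalty parameter $r$ can be minimized globally to within $\varepsilon$ in time $2^{O(r\kappa/\varepsilon)}$ times a polynomial, where $\kappa$ measures the joint size of the constraints. The degree bound has the optimal order. So do the exponents in both running times, under the gap exponential time hypothesis.

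**1. Introduction.** Let $B$ be the closed Euclidean unit ball of $R^n$, and let $f_0,f_1,\dots,f_m$ be quadratic functions, convex or not, with $m\ge1$. Our subject is the problem

$$\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ over } x\in B\ \text{ subject to } f_i(x)\le0,\quad i=1,\dots,m.$$

We write $\hat x=(1,x)$ and $f_i(x)=\hat x^TA_i\hat x$ with $A_i$ symmetric. By $\|f_i\|$ we mean the operator norm of $A_i$, which lies between $1/2$ and $3$ times the maximum of $|f_i|$ on $B$. Let $p(\varepsilon)$ be the optimal value when every right side in (P) is replaced by $\varepsilon$. Thus $p(0)=\inf(\mathrm P)$.

The ordinary Lagrangian dual of (P) is a semidefinite program. It is easy to solve, but it leaves a gap, and (P) itself is NP-hard. Rockafellar [20] removed such gaps by means of the augmented Lagrangian

$$L(x,y,r)=f_0(x)+r\sum_{i=1}^m\big(f_i(x)+y_i/2r\big)_+^2-|y|^2/4r,\tag{1.1}$$

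where $\alpha_+=\max\{\alpha,0\}$. For a feasible problem (P), his results show that the concave function

$$g(y,r)=\min_{x\in B}L(x,y,r)$$

has supremum $\inf(\mathrm P)$, and they identify the stability property under which the supremum is attained. Their computational use requires nearly global minimizers of the nonconvex function $L(\cdot,y,r)$. This leaves open how much work it takes to close the gap.

We answer that question for (P). Running times count bit operations on rational data, and "poly" denotes a polynomial of absolute degree in the length of the input, tolerances included. Suppose that $\|f_i\|\le1$ for all $i$ and $0<\varepsilon\le1$. The main result (Corollary 3.1) is that in time

$$(m+1)^{O(1/\varepsilon^2)}\cdot\mathrm{poly}\tag{1.2}$$

one can either prove that (P) is infeasible or find $x\in B$ with

$$f_0(x)\le\inf(\mathrm P)+\varepsilon,\qquad f_i(x)\le\varepsilon\quad(i=1,\dots,m).\tag{1.3}$$

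For fixed $\varepsilon$ the time is polynomial in $n$ and $m$ together. Lower bounds on $\inf(\mathrm P)$ are certified by treating a level of the objective as one more constraint and using piecewise constant multipliers (Theorem 3). Polynomial multipliers of degree $O(\varepsilon^{-2}\log(m+1))$ serve the same purpose (Theorem 4).

The method also explains the role of the penalty parameter. With $\kappa=\|\sum_{i\ge1}A_i^2\|$, the value $g(y,r)$ can be computed to within $\varepsilon$ in time $2^{O(r\kappa/\varepsilon)}\cdot\mathrm{poly}$ (Theorem 5). The multipliers and the objective do not enter the exponent. If $L$ has a saddle point at which it grows quadratically in $x$ with constant $\delta$, and suitable bounds on the constants are supplied, the exponent becomes $O(r\kappa/\delta)$ at every accuracy (Theorem 6). Lower bounds, two of them conditional, are proved in §6.

For fixed $m$, polynomial algorithms are due to Barvinok [4], Grigoriev and Pasechnik [13], and Bienstock [7]. They are exact or have logarithmic dependence on the accuracy, but their cost is exponential in $m$; the bound in [13] is $n^{O(m)}$. For unrestricted $m$, Nemirovski, Roos and Terlaky [18] obtain a ratio $O(\log m)$ when the constraints are concentric ellipsoids. Karnin et al. [16] solve the furthest hyperplane problem, a case with rank-one constraints, in polynomial time for fixed margin. Barvinok [5] gives a quasi-polynomial test for restricted systems of quadratic equations, and Barvinok and Rudelson [6] give a sufficient condition for solvability in terms of a solution of the semidefinite relaxation. The general degree bounds for polynomial multipliers, such as [2] and [10], grow with $n$. The preprint [11] obtains a dimension-free estimate for the average violation of Hermitian constraints. We know of no earlier scheme that achieves (1.3) in polynomial time for unrestricted $m$.

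Several ingredients are borrowed. Branching along eigenvectors of the covariance of a relaxed solution appears in Saxena, Bonami and Lee [21]. Paying for small correlations with entropy is the method of Raghavendra and Tan [19], and Eldan [9] uses a log-determinant of the kind below to decompose probability measures. The potential in §3 comes from Ahlswede and Winter [1] and Wigderson and Xiao [24]. The two-point step in §5 is related to the decomposition of Sturm and Zhang [23]. Theorem 4 uses the reweighting of Barak, Kothari and Steurer [3], with the weight chosen by a maximum principle as in [15]. The central new step is Theorem 1: if one always branches at a relaxed solution that maximizes a regularized log-determinant, the depth of the tree is independent of the dimension.

The tolerances in (1.3) are absolute, and the constants in the exponents are large. No claim of practical efficiency is made.

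**2. The relaxed problem and its subdivision.** Let $Z$ be the compact convex set of matrices

$$X=\begin{pmatrix}1&u^T\\u&M\end{pmatrix}\succeq0,\qquad\operatorname{tr}M\le1.$$

We call $u$ the *mean* of $X$ and $R=M-uu^T\succeq0$ its *covariance*. Vectors in $R^n$ and matrices of order $n$ are padded with zeros in position $0$ when necessary, so that $X=\hat u\hat u^T+R$. For a quadratic function $f$ with matrix $A$, put $f[X]=\operatorname{tr}AX$. Each $x\in B$ gives an element $\hat x\hat x^T$ of $Z$ with covariance zero, and $f[\hat x\hat x^T]=f(x)$.

The three *cuts* associated with an affine function $\ell$ are

$$\ell^2-\tfrac14,\qquad\tfrac12-\ell,\qquad\tfrac12+\ell.\tag{2.1}$$

At every point of $R^n$ at least one of them is nonpositive. A finite list $Q$ of cuts determines the polyhedron on which $q\le0$ for all $q\in Q$.

THEOREM 1. *Let $\omega$ be a continuous convex function on $Z$, and let $\eta,\gamma,\rho\in(0,1]$. Assume that*

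$$\operatorname{tr}R\le\rho^2+\omega(X)_+\quad\text{for all }X\in Z,\tag{2.2}$$

*as is automatic for $\rho=1$. Put $K=1+2\rho^2/\eta$. There is a procedure which explores a ternary tree of depth at most $200K+1$, approximately maximizes one concave function over $Z$ at each node, and ends with one of the following:*

(a) *a matrix $X\in Z$ with $\omega(X)\le\gamma$ and $\|R\|\le\eta$;*

(b) *lists $Q$ of at most $200K+1$ cuts, one for each leaf, whose polyhedra cover $R^n$ and for each of which the system*

$$X\in Z,\qquad\omega(X)\le0,\qquad q[X]\le0\quad(q\in Q)\tag{2.3}$$

*has no solution. In this case $\omega(\hat x\hat x^T)>0$ for all $x\in B$.*

*Proof.* Define

$$H(X)=\log\det(I+2R/\eta).$$

This function is concave, since $R$ is matrix-concave in $X$. It satisfies $0\le H(X)\le2\operatorname{tr}R/\eta$. For a list $Q$ put

$$J_Q(X)=H(X)-\Big(\frac2\eta+\frac K\gamma\Big)\omega(X)_+-\sum_{q\in Q}q[X]_+,\qquad V(Q)=\max_ZJ_Q.$$

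By (2.2),

$$J_Q(X)\le K-1-(K/\gamma)\,\omega(X)_+.\tag{2.4}$$

The root carries the empty list. At a node with list $Q$, find $X_0\in Z$ with $J_Q(X_0)\ge V(Q)-1/200$. Denote its mean and covariance by $u_0$ and $R_0$. A rough evaluation establishes one of the overlapping alternatives $J_Q(X_0)<-1/2$ and $J_Q(X_0)\ge-1$.

In the first alternative the node becomes a leaf. Here $V(Q)<0$, whereas a solution of (2.3) would have $J_Q=H\ge0$. So (2.3) has no solution.

In the second alternative, (2.4) gives $\omega(X_0)\le\gamma$. If $\|R_0\|\le\eta$, stop with outcome (a). Otherwise choose $a$ with $a^TR_0a>\eta|a|^2$, scaled so that

$$1\le a^TR_0a\le2,\qquad\text{and hence}\qquad b:=\eta|a|^2/2\le1.\tag{2.5}$$

Create three children by appending to $Q$ the cuts (2.1) for $\ell(x)=a\cdot(x-u_0)$. We claim that, for each of these cuts $q$,

$$V(Q,q)\le V(Q)-1/200.\tag{2.6}$$

Take any $X_1\in Z$, with mean $u_1$ and covariance $R_1$, and let $d=u_1-u_0$. The midpoint $\bar X=(X_0+X_1)/2$ has covariance

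$$\bar R=(R_0+R_1)/2+dd^T/4.$$

Let $S_0,S_1,\bar S$ be obtained by adding $(\eta/2)I$ to $R_0,R_1,\bar R$. Let $s_0,s_1,\bar s$ be the values of their quadratic forms at $a$.

For positive definite $S$, the quantity $\log\det S-\log a^TSa$ differs by a constant from the log-determinant of the Schur complement

$$w\mapsto\min_t\,(w+ta)^TS(w+ta),\qquad w\perp a.$$

It is therefore concave and nondecreasing in $S$. As $\bar S\succeq(S_0+S_1)/2$, we obtain

$$2H(\bar X)-H(X_0)-H(X_1)\ge\Delta:=\log\frac{\bar s^2}{s_0s_1},\qquad\bar s=\frac{s_0+s_1}2+\frac{(a\cdot d)^2}4.\tag{2.7}$$

Note that $\Delta\ge0$. We show next that

$$\Delta+q[X_1]_+\ge1/100.\tag{2.8}$$

Only the case $q[X_1]\le1/4$ needs proof. If $q=\ell^2-1/4$, then $a^TR_1a\le1/2$. Consequently

$$\frac{s_1}{s_0}\le\frac{b+1/2}{b+1}\le\frac34,\qquad e^\Delta\ge\frac{(s_0+s_1)^2}{4s_0s_1}\ge\frac{49}{48}.$$

If $q=1/2\pm\ell$, then $|a\cdot d|\ge1/4$. The inequality of the arithmetic and geometric means gives $\bar s^2\ge(s_0+1/32)s_1$. Since $s_0\le3$, it follows that $e^\Delta\ge97/96$. In both cases $\Delta\ge1/100$.

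The terms of $J_Q$ other than $H$ are concave, so (2.7) yields

$$2V(Q)\ge2J_Q(\bar X)\ge J_Q(X_0)+J_Q(X_1)+\Delta.$$

Together with (2.8) and the choice of $X_0$, this gives

$$J_Q(X_1)-q[X_1]_+\le V(Q)+\frac1{200}-\frac1{100}.$$

Since $X_1$ was arbitrary, (2.6) follows.

The root has $V\le K-1$, and every node with children has $V\ge-1$. Thus (2.6) bounds the depth by $200K+1$. If outcome (a) never occurs, the leaves furnish (b). For the last assertion, observe that a point $x\in B$ with $\omega(\hat x\hat x^T)\le0$ would give a solution of (2.3) at a leaf whose polyhedron contains $x$. ∎

*Remark.* In each application below, $\omega$ can be evaluated to any precision in polynomial time and has a Lipschitz constant of polynomial bit length. Since $|a|^2\le2/\eta$ and $|u_0|\le1$, the functions $J_Q$ have a common Lipschitz bound of the same kind. The set $Z$ has a polynomial membership test. Within its affine hull it contains a ball of inverse polynomial radius about $\operatorname{diag}(1,I/2n)$. Hence the ellipsoid method [14, §4.3] supplies $X_0$.

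Moving the computed matrix slightly toward this center and rounding places it in $Z$, with a number of digits determined by $n$ and the common Lipschitz bound. Digits therefore do not accumulate down the tree. Symmetric Gaussian elimination on $\eta I-R_0$ decides whether $\|R_0\|\le\eta$, and otherwise gives a rational $a$. The whole procedure takes time $2^{O(K)}\cdot\mathrm{poly}$.

**3. Recovering a point from a relaxed solution.** A covariance of small operator norm can still have trace close to 1, so the mean need not be nearly feasible. The trace is then spread over many directions, however, and it can be turned into a single displacement that changes all the constraint values by nearly the prescribed amounts.

It costs nothing to prove this for a matrix inequality. Let

$$F(x)=\sum_{j,k=0}^n\hat x_j\hat x_kF_{jk},$$

where the $F_{jk}=F_{kj}$ are symmetric matrices of order $m$. Write $\|F\|$ for the operator norm of the block matrix $\mathbf F=(F_{jk})$. The constraints of (P) correspond to $F=\operatorname{diag}(f_1,\dots,f_m)$, for which $\|F\|=\max_i\|f_i\|$. For nondiagonal $F$, a bound on $\|F\|$ is a stronger assumption than a bound on the values of $F$ on $B$.

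Set

$$F[X]=\sum_{j,k}X_{jk}F_{jk},\qquad F(v,w)=(v\otimes I)^T\mathbf F(w\otimes I).$$

The matrix $F(v,w)$ is symmetric and equals $F(w,v)$. If $\|F\|\le1$, then $\|F(v,w)\|\le|v||w|$. For a random vector $h$ we also have

$$E\,F(v,h)^2=(v\otimes I)^T\mathbf F\,(Ehh^T\otimes I)\,\mathbf F(v\otimes I)\preceq|v|^2\,\|Ehh^T\|\,I.\tag{3.1}$$

THEOREM 2. *Let $\|F\|\le1$ and $0<\varepsilon\le1$. Put*

$$\mu=\lceil\log(m+1)\rceil,\qquad\eta=\varepsilon^2/(1400\mu).\tag{3.2}$$

*If $X\in Z$ satisfies $F[X]\preceq(\varepsilon/10)I$ and $\|R\|\le\eta$, then some $x\in B$ satisfies $F(x)\preceq\varepsilon I$. For rational data, such a point can be found deterministically in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Append to $F$ the diagonal entry $|x|^2-1$. The order becomes $m+1$, and the hypotheses persist.

Choose vectors $w_1,\dots,w_n$ such that $R'=\sum w_kw_k^T$ satisfies $R'\preceq R$ and $\operatorname{tr}(R-R')\le\varepsilon/10$. For rational $R$ they can be taken rational, by factoring $R$ and rounding the square roots of the pivots downward. Let

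$$\theta=10\mu/\varepsilon,\qquad N=\lceil6\theta\rceil,\qquad T=nN^2.$$

Starting from $x_0=u$, we shall construct points $x_t$, $0\le t\le T$, for which the matrices

$$G_t=F(x_t)+(1-t/T)F[R']$$

satisfy

$$\operatorname{tr}e^{\theta G_t}\le(m+1)\exp\big(\theta\varepsilon/5+14\theta^2\eta t/T\big).\tag{3.3}$$

This holds for $t=0$, because $G_0=F[X]-F[R-R']\preceq(\varepsilon/5)I$. Whenever it holds,

$$\lambda_{\max}(G_t)\le\mu/\theta+\varepsilon/5+14\theta\eta=2\varepsilon/5.\tag{3.4}$$

The appended entry then shows that $|x_t|^2\le1+2\varepsilon/5$. In particular $|\hat x_t|^2\le3$.

Suppose $x_t$ has been constructed and $t<T$. Let $h$ be uniformly distributed over the $2n$ vectors $\pm w_k/N$. Then $Ehh^T=R'/T$ and $|h|^2\le\eta/N^2$. The choice $x_{t+1}=x_t+h$ changes $G_t$ by

$$D=2F(\hat x_t,h)+\big(F(h,h)-EF(h,h)\big).$$

We have $ED=0$ and $\|D\|\le6/N\le1/\theta$. One summand is odd in $h$ and the other is even, so the cross terms in $ED^2$ vanish. By (3.1),

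$$ED^2\preceq\big(12\eta/T+E|h|^4\big)I\preceq(13\eta/T)I.$$

Now use the Golden–Thompson inequality $\operatorname{tr}e^{U+W}\le\operatorname{tr}(e^Ue^W)$, valid for symmetric $U$ and $W$, and the bound $e^s\le1+s+s^2$ for $|s|\le1$. They give

$$E\operatorname{tr}e^{\theta(G_t+D)}\le\operatorname{tr}\big(e^{\theta G_t}Ee^{\theta D}\big)\le e^{13\theta^2\eta/T}\operatorname{tr}e^{\theta G_t}.$$

Hence one of the $2n$ choices preserves (3.3). The margin between 13 and 14 allows such a choice to be identified by computing the traces to polynomially many digits.

At the end, (3.4) reads $F(x_T)\preceq(2\varepsilon/5)I$. Put $x=x_T/(1+\varepsilon/5)$. Then $x\in B$ and $|x-x_T|\le\varepsilon/5$, so

$$\|F(x)-F(x_T)\|\le(|\hat x|+|\hat x_T|)\,|x-x_T|\le(\sqrt2+\sqrt{2.4})\,\varepsilon/5\le3\varepsilon/5.$$

Thus $F(x)\preceq\varepsilon I$. ∎

**4. Duality theorems and the approximation scheme.** The two preceding results combine into a theorem of the alternative.

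THEOREM 3. *Let $\|F\|\le1$ and $0<\varepsilon\le1$. At least one of the following exists:*

(a) *a point $x\in B$ with $F(x)\preceq\varepsilon I$;*

(b) *a covering of $R^n$ by $(m+1)^{O(1/\varepsilon^2)}$ polyhedra, each given by a list $Q$ of $O(\varepsilon^{-2}\log(m+1))$ cuts, such that for each $Q$ there are multipliers $Y\succeq0$, $y_q\ge0$ and $y_B\ge0$ for which the quadratic function*

$$\operatorname{tr}\big(YF(x)\big)+\sum_{q\in Q}y_q\,q(x)+y_B(|x|^2-1)\tag{4.1}$$

*has a positive definite matrix.*

*In case* (b), *no $x\in B$ satisfies $F(x)\preceq0$. For rational data, a point as in* (a) *or a covering as in* (b) *can be found deterministically in time* (1.2).

*Proof.* Apply Theorem 1 with $\omega(X)=\lambda_{\max}(F[X])$, $\rho=1$, $\gamma=\varepsilon/10$, and $\eta$ as in (3.2). Then $K=O(\varepsilon^{-2}\log(m+1))$. If the procedure returns a matrix, Theorem 2 converts it into the point in (a).

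Otherwise fix a leaf $Q$. No $X\succeq0$ of trace 1 satisfies

$$F[X]\preceq0,\qquad q[X]\le0\quad(q\in Q),\qquad\sum_{j\ge1}X_{jj}-X_{00}\le0.$$

Indeed, the last inequality would give $X_{00}\ge1/2$, and $X/X_{00}$ would solve (2.3). As $X$ ranges over the positive semidefinite matrices of trace 1, the left sides therefore describe a compact convex set disjoint from the closed cone defined by these inequalities. Strict separation supplies multipliers of the stated signs for which the matrix of (4.1) has positive inner product with every such $X$. That matrix is positive definite.

Finally, a feasible point lying in the polyhedron of $Q$ would make (4.1) nonpositive. So no feasible point exists. ∎

COROLLARY 3.1. *Assume that $\|f_i\|\le1$ for $i=0,\dots,m$ and $0<\varepsilon\le1$. In time* (1.2) *one can either establish that* (P) *is infeasible, or find a point $x\in B$ satisfying* (1.3) *and a number $t$ such that*

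$$p(\varepsilon)-\varepsilon\le t\le\inf(\mathrm P).\tag{4.2}$$

*The same holds for a constraint $F(x)\preceq0$ with $\|F\|\le1$, relaxed to $F(x)\preceq\varepsilon I$.*

*Proof.* On $B$ we have $|f_0|\le2$. Let $s$ run upward through a grid from $-3$ to $2$ having $O(1/\varepsilon)$ points and spacing at most $\varepsilon/2$. For each $s$, apply Theorem 3 with tolerance $\varepsilon/8$ to $\frac14\operatorname{diag}(f_0-s,F)$, whose norm is at most 1.

No point can be returned for $s=-3$. If none is returned for any $s$, the covering for $s=2$ shows that (P) is infeasible. Otherwise let $s$ be the first level giving a point $x$, and let $t$ be the preceding level. The covering for $t$ shows that $t\le\inf(\mathrm P)$. Moreover, $F(x)\preceq\varepsilon I$ and

$$p(\varepsilon)\le f_0(x)\le s+\varepsilon/2\le t+\varepsilon.\qquad∎$$

*Remark.* If $p(-\varepsilon)<+\infty$, the corollary can be applied to $(F+\varepsilon I)/2$ with tolerance $\varepsilon/2$. It then gives an exactly feasible point of (P) with value at most $p(-\varepsilon)+\varepsilon/2$.

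The subdivision can be replaced by a single Lagrangian whose multipliers are polynomials.

THEOREM 4. *Let $\|F\|\le1$ and $0<\varepsilon\le1$, and suppose that no $x\in B$ satisfies $F(x)\preceq\varepsilon I$. With $\eta$ as in* (3.2), *let $d=\lceil2/\eta\rceil+1$. Then there is an identity*

$$\operatorname{tr}\big(Y(x)F(x)\big)+\sigma_1(x)(|x|^2-1)=1+\sigma_0(x).\tag{4.3}$$

*Here $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $2d$ and $2d-2$, and $Y$ is a sum of matrices $v(x)v(x)^T$ with $v$ polynomial of degree at most $d-1$.*

For scalar constraints, the first term of (4.3) is $\sum y_i(x)f_i(x)$, with each $y_i$ a sum of squares.

*Proof.* The polynomials $\sigma_0+\sigma_1(1-|x|^2)-\operatorname{tr}(YF)$ of the indicated kind form a convex cone in the space of polynomials of degree at most $2d$. Suppose that this cone does not contain $-1$. It is then a proper convex cone in a finite-dimensional space, so some nonzero linear functional $\mathcal E$ is nonnegative on it.

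The form $\Phi(v)=\mathcal E\,(v\cdot\hat x)^{2d}$ on $R^{n+1}$ is nonnegative. It is not identically zero, since the powers $(v\cdot\hat x)^{2d}$ span the space. Let $v$ maximize $\Phi$ on the unit sphere, and set

$$W=\mathcal E\big[(v\cdot\hat x)^{2d-2}\hat x\hat x^T\big].$$

Nonnegativity of $\mathcal E$ on the cone gives $W\succeq0$, $F[W]\preceq0$ and $\operatorname{tr}W\le2W_{00}$. Hence

$$0<\Phi(v)=v^TWv\le2W_{00},$$

and $X=W/W_{00}$ belongs to $Z$.

The Hessian of $\Phi$ at $v$ is $2d(2d-1)W$. The second order condition for a maximum on the sphere gives

$$(2d-1)\,w^TWw\le\Phi(v)\quad\text{for all unit vectors }w\perp v.$$

So the second largest eigenvalue of $X$ is at most $2/(2d-1)$.

Let $R$ be the covariance of $X$, with largest eigenvalue $\lambda$ and corresponding unit eigenvector $a$. Then $X\succeq\hat u\hat u^T+\lambda aa^T$. The two largest eigenvalues of the latter matrix have sum at most 2 and product

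$$\lambda\big(|\hat u|^2-(u\cdot a)^2\big)\ge\lambda.$$

The smaller of them is thus at least $\lambda/2$. It follows that $\|R\|\le4/(2d-1)\le\eta$. Theorem 2 now gives $x\in B$ with $F(x)\preceq\varepsilon I$, contrary to the hypothesis. ∎

**5. The augmented dual problem.** We return to scalar constraints and drop the normalization of the $f_i$. Put

$$\kappa=\Big\|\sum_{i=1}^mA_i^2\Big\|.$$

Let $L[X,y,r]$ be the result of replacing each $f_i(x)$ in (1.1) by $f_i[X]$. It is convex in $X$. For this function we use a different rounding, which stays in $B$ and preserves the expected value of every quadratic.

LEMMA. *Let $X\in Z$ have mean $u$ and covariance $R$, with $\|R\|\le\eta$ and $0<\eta\le1$. There is a finitely supported random point $x\in B$ with $Ex=u$ such that, for all $y\in R^m$ and $r>0$,*

$$E\,L(x,y,r)\le L[X,y,r]+25r\kappa\eta.\tag{5.1}$$

*Proof.* We may assume that $\tau=\operatorname{tr}R>0$. Write $R=\sum w_kw_k^T$ with at most $n$ nonzero vectors $w_k$, and let $T=\lceil1/\eta\rceil$. Begin with $x_0=u$. Given $x_t$, take

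$$h=(\tau/T)^{1/2}\,w_k/|w_k|\quad\text{with probability }|w_k|^2/\tau.$$

Then $|h|^2=\tau/T$ and $Ehh^T=R/T$. Put $\beta=x_t\cdot h/|h|^2$. The equation $s^2+2\beta s=1$ has two roots of opposite signs. Choose $s$ between these two roots at random, so that its conditional mean is zero. Its conditional second moment is then 1.

Set $x_{t+1}=x_t+sh$. By the equation for $s$,

$$|x_{t+1}|^2=|x_t|^2+\tau/T.$$

Since $|u|^2+\tau\le1$, the points $x_0,\dots,x_T$ all lie in $B$.

Let $X_t=\hat x_t\hat x_t^T+(1-t/T)R$. For $i=0,\dots,m$, the increment of $f_i[X_t]$ is

$$D_i=2s\,h^TA_i(\hat x_t-\beta h)+\big(h^TA_ih-E\,h^TA_ih\big).$$

Conditionally on $x_t$, the two terms have mean zero and are uncorrelated. With sums over $i\ge1$, we have

$$\sum_iE(h^TA_i\hat x_t)^2\le\frac\eta T\sum_i|A_i\hat x_t|^2\le\frac{2\kappa\eta}T,\qquad\sum_i(h^TA_ih)^2\le\kappa|h|^4.$$

Also $E\beta^2|h|^4=E(x_t\cdot h)^2\le\eta/T$. Therefore

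$$\sum_iED_i^2\le\frac{16\kappa\eta}T+\frac{8\kappa\eta}T+\frac\kappa{T^2}\le\frac{25\kappa\eta}T.$$

The inequality $(\alpha+D)_+^2\le\alpha_+^2+2\alpha_+D+D^2$ now gives

$$E\big(L[X_{t+1},y,r]\mid x_t\big)\le L[X_t,y,r]+25r\kappa\eta/T.\tag{5.2}$$

Sum over $t$ and take $x=x_T$. ∎

THEOREM 5. *Given rational quadratic data and rational $y\in R^m$, $r>0$ and $\varepsilon>0$, a point $x\in B$ with*

$$L(x,y,r)\le g(y,r)+\varepsilon$$

*can be found deterministically in time $2^{O(r\kappa/\varepsilon)}\cdot\mathrm{poly}$.*

*Proof.* Let $\gamma=\min\{1,\varepsilon/8\}$. Choose a rational $\eta$ between one half of $\min\{1,\varepsilon/(100r\kappa)\}$ and that number. Apply Theorem 1 with $\rho=1$ and $\omega(X)=L[X,y,r]-t$. Outcome (b) implies that $t<g(y,r)$.

Bisect on $t$, keeping a lower endpoint which is at most $g(y,r)$ and an upper endpoint at which outcome (a) has occurred. Initial endpoints of polynomial length are supplied by a crude lower bound for $L$ on $B$ and by $L(0,y,r)$. When the endpoints are within $\gamma$ of each other, we have $X\in Z$ with

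$$\|R\|\le\eta,\qquad L[X,y,r]\le g(y,r)+2\gamma.$$

Follow the walk in the lemma, choosing at each step the best of the at most $2n$ successors. By (5.2), the total increase is at most $25r\kappa\eta\le\varepsilon/4$.

The estimate (5.2) holds at any current point with $|x_t|^2\le|u|^2+t\tau/T$. We may therefore replace each successor by a nearby rational point of no greater norm. Polynomially many digits keep the resulting error below $\varepsilon/2T$ per step. The errors sum to at most $\varepsilon$. ∎

This supplies the approximate global minimizers required in [20, Thm. 3]. It also gives a reason, beyond numerical conditioning, for keeping $r$ bounded: the multipliers affect the bound only through their bit length, while $r$ enters the exponent.

Suppose next that $\bar x$ is an optimal solution of (P) and that, for some $\bar y\ge0$, $r>0$ and $\delta>0$,

$$L(x,\bar y,r)\ge f_0(\bar x)+\delta|x-\bar x|^2\quad\text{for all }x\in B.\tag{5.3}$$

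This holds for large $r$ under the hypotheses of [20, Thm. 6]. Indeed, [20, (5.27)] gives the inequality near $\bar x$, and [20, Cor. 3.2] makes $\bar x$ the only minimizer of $L(\cdot,\bar y,r)$. Compactness extends the inequality to $B$ with a smaller $\delta$.

THEOREM 6. *Assume* (5.3). *Suppose that integers $k,b\ge1$ are given with*

$$k\ge r\kappa/\delta,\qquad b\ge(1+|\bar y|_1+mr)/\delta.$$

*Then a point within distance $\varepsilon$ of $\bar x$ can be found deterministically in time $2^{O(k)}$ times a polynomial in the input length, $\log b$ and $\log(1/\varepsilon)$. The values of $\bar y$, $r$ and $\delta$ need not be known.*

*Proof.* Suppose that a point $c$ with $|c-\bar x|\le\rho\le1$ is known. Initially $c=0$ and $\rho=1$. Put $e(x)=|x-c|^2-\rho^2$, and use Theorem 1 with

$$\omega(X)=\max\{f_0[X]-t,\ f_1[X],\dots,f_m[X],\ e[X]\},\qquad\eta=\frac{\rho^2}{400k},\qquad\gamma=\frac{\rho^2}{32b}.$$

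Condition (2.2) holds because $e[X]=\operatorname{tr}R+|u-c|^2-\rho^2$. The constant $K=1+800k$ does not depend on $\rho$.

Outcome (b), applied to $\bar x$, implies that $t<f_0(\bar x)$. Bisection as before therefore yields $X\in Z$ with

$$\|R\|\le\eta,\qquad f_0[X]\le f_0(\bar x)+2\gamma,\qquad f_i[X]\le\gamma\quad(i\ge1).$$

For this $X$,

$$L[X,\bar y,r]\le f_0(\bar x)+2\gamma+|\bar y|_1\gamma+mr\gamma^2\le f_0(\bar x)+2\gamma b\delta.$$

Take expectations in (5.3) with respect to the random point of the lemma. This gives

$$|u-\bar x|^2\le E|x-\bar x|^2\le2\gamma b+25k\eta=\rho^2/8.$$

Replace $(c,\rho)$ by $(u,\rho/2)$, and repeat until $\rho\le\varepsilon$. The remark after Theorem 1 bounds the bit lengths of the successive centers. ∎

**6. Sharpness of the bounds.** We use the gap exponential time hypothesis, Gap-ETH [8], [17], in its bounded-occurrence form, which follows from the usual form by the standard expander reduction. It asserts that there are positive constants $c_0,\gamma_0,D$ with the following property. Among 3-CNF formulas in $\nu$ variables, each variable occurring at most $D$ times, no deterministic algorithm with running time $O(2^{c_0\nu})$ distinguishes the satisfiable ones from those for which every assignment falsifies at least $\gamma_0\nu$ clauses. Call formulas of the latter kind *far from satisfiable*.

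THEOREM 7. *There is a constant $c>0$ for which the following statements hold, with scalar constraints throughout.*

(a) *Assume Gap-ETH. For every sufficiently small fixed $\varepsilon>0$, no deterministic algorithm with running time $O((mn)^{c/\varepsilon^2})$ distinguishes the systems with $\|f_i\|\le1$ that are feasible on $B$ from those with $\max_if_i>\varepsilon$ on $B$.*

(b) *Assume Gap-ETH. No deterministic algorithm computes $g(0,1)$ to within $\varepsilon$, for all quadratic data and all $\varepsilon>0$, in time $2^{c\kappa/\varepsilon}\cdot\mathrm{poly}$.*

(c) *Unconditionally, for every sufficiently small $\varepsilon>0$ there are systems with arbitrarily large $m$ which satisfy the hypotheses of Theorem 4 but admit no identity* (4.3) *with $d\le c\,\varepsilon^{-2}\log(m+1)$.*

*Proof.* Represent truth values by $\pm1$, with $1$ meaning true. A clause with literals $l_1,l_2,l_3$ is satisfied exactly when

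$$l_1+l_2+l_3-s-s'-1=0\tag{6.1}$$

for some $s,s'\in\{\pm1\}$. Introduce two such variables for each clause. Add unused variables so that the total number $n=O(\nu)$ is a square, and write the vector of all variables as $\xi=\sqrt n\,x$.

Let $h_1,\dots,h_{n'}$, where $n'\le2n$, consist of the functions $(\xi_j^2-1)/n$ and the left sides of (6.1) divided by $n$. If the formula is satisfiable, they have a common zero in $B$.

Suppose instead that the formula is far from satisfiable. Rounding $\xi_j$ to a nearest sign changes it by at most $|\xi_j^2-1|$. At the rounded point, the left side of (6.1) is at most $-2$ for each falsified clause. Summing over these clauses gives

$$\sum_j|h_j(x)|\ge\frac{2\gamma_0\nu}{Dn}\ge c_1\quad\text{for all }x,\tag{6.2}$$

with a constant $c_1>0$.

To prove (b), take $f_0=0$ and the constraints $\pm h_j\le0$. The squares of the matrices of the first $n$ functions sum to $\operatorname{diag}(1/n,I)$. Each remaining matrix has norm $O(n^{-1/2})$. Hence $\kappa=O(1)$. The value $g(0,1)=\min_B\sum h_j^2$ is zero for a satisfiable formula, and it is at least $c_1^2/n'$ for one that is far from satisfiable. Accuracy $\varepsilon=c_1^2/3n'$ separates the two cases, and then $\kappa/\varepsilon=O(\nu)$. This contradicts Gap-ETH if $c$ is small.

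For the other parts we combine the $h_j$ with signs. Fix $\beta\in(0,1)$. We claim that, for some block length $b$, there is a set of at most $e^{2\beta^2b}$ vectors $z\in\{\pm1\}^b$ such that

$$\max_z\,z\cdot v\ge(\beta/4)|v|_1\quad\text{for all }v\in R^b.\tag{6.3}$$

Let $|v|_1=1$. If the $z_j$ are independent signs with means $\beta\operatorname{sign}v_j$, then $z\cdot v$ has mean $\beta$ and is at most 1. It therefore reaches $\beta/2$ with probability at least $\beta/2$. The density of this distribution with respect to uniform signs has second moment at most $(1+\beta^2)^b$. By the Cauchy–Schwarz inequality, uniform signs reach $\beta/2$ with probability at least $(\beta^2/4)e^{-\beta^2b}$.

Now draw $\lfloor e^{2\beta^2b}\rfloor$ independent uniform sign vectors. The unit sphere of the $\ell_1$ norm has a $(\beta/4)$-net with at most $(1+8/\beta)^b$ points. For large $b$, a union bound shows that with positive probability every point of the net has inner product at least $\beta/2$ with one of the drawn vectors. This proves (6.3).

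Concatenating such blocks gives an explicit family of $m\le\exp(2\beta^2(n'+b))$ sign vectors of length $n'$ satisfying (6.3). For each of them form

$$f_z=(D+2)^{-1}\sum_jz_jh_j.$$

The sum has a diagonal quadratic part of norm 1, a linear part of norm at most $D$, and a constant term of modulus at most 2. Thus $\|f_z\|\le1$.

Take $\beta=5(D+2)\varepsilon/c_1$. A satisfiable formula gives a feasible system. A formula that is far from satisfiable gives $\max_zf_z>\varepsilon$ on $B$, by (6.2) and (6.3). For fixed $\varepsilon$ and large $\nu$,

$$\log(m+1)\le C\varepsilon^2\nu,\tag{6.4}$$

with $C$ independent of $\varepsilon$. The system can be written down in time $m\,n^{O(1)}$. If $\varepsilon$ and $c$ are small, an algorithm as in (a) would therefore decide the formula in time $O(2^{c_0\nu})$. This proves (a).

For (c) we use the theorem of Grigoriev [12] and Schoenebeck [22]. A random 3-CNF formula of large constant clause density has, with high probability, two properties. First, every assignment falsifies at least one tenth of its clauses. Second, for a constant $c_2>0$ there is a linear functional $\mathcal E$ on the polynomials of degree at most $c_2\nu$ with $\mathcal E1=1$ which, within this degree, is nonnegative on squares and annihilates the multiples of the polynomials $\xi_j^2-1$ and of the clause polynomials $(1-l_1)(1-l_2)(1-l_3)$.

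Delete the clauses containing a variable with more than $D$ occurrences. For a large constant $D$, this removes at most one twentieth of the clauses with probability at least $1/2$. We thus have arbitrarily large formulas with bounded occurrences which are far from satisfiable and still admit such a functional. Their systems $f_z$ satisfy the hypotheses of Theorem 4.

Set the unused variables equal to 1. For each clause, replace $s$ and $s'$ by multilinear polynomials in its three variables which take values $\pm1$ on the cube and solve (6.1) at the satisfying assignments. Every $h_j$ then becomes a combination, with coefficients of bounded degree, of the polynomials whose multiples $\mathcal E$ annihilates. So do the $f_z$ and $|x|^2-1$.

If (4.3) held with $6d+O(1)\le c_2\nu$, substitution and application of $\mathcal E$ would give $0\ge1$. Hence $d=\Omega(\nu)$, and (6.4) completes the proof. ∎

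## REFERENCES

[1] R. Ahlswede and A. Winter, *Strong converse for identification via quantum channels*, IEEE Trans. Inform. Theory, 48 (2002), pp. 569–579.

[2] L. Baldi and B. Mourrain, *On the effective Putinar's Positivstellensatz and moment approximation*, Math. Program., 200 (2023), pp. 71–103.

[3] B. Barak, P. K. Kothari and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, Proc. 49th ACM Symposium on Theory of Computing, 2017.

[4] A. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

[5] A. Barvinok, *Testing systems of real quadratic equations for approximate solutions*, arXiv:2006.09221, 2020.

[6] A. Barvinok and M. Rudelson, *When a system of real quadratic equations has a solution*, arXiv:2106.08119, 2021.

[7] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

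[8] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC Report TR16-128, 2016.

[9] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields, 176 (2020), pp. 737–755.

[10] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*, Math. Program., 190 (2021), pp. 331–360.

[11] W. Gay, F. G. Jeronimo et al., *PureSuperQMA(exp) = BellPureSymQMA(poly) = QMA via dimension-free bosonic argmax*, preprint, 2026. (Cited from memory, for credit only.)

[12] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci., 259 (2001), pp. 613–622.

[13] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

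[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

[15] F. G. Jeronimo, P. Wu and H. Xu, *An argmax principle for sum-of-squares relaxations on the sphere*, preprint, 2026. (Cited from memory, for credit only.)

[16] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein, *Unsupervised SVMs: On the complexity of the furthest hyperplane problem*, Proc. 25th Conference on Learning Theory, 2012.

[17] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, Proc. 44th ICALP, 2017.

[18] A. Nemirovski, C. Roos and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., 86 (1999), pp. 463–473.

[19] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms, 2012.

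[20] R. T. Rockafellar, *Augmented Lagrange multiplier functions and duality in nonconvex programming*, SIAM J. Control, 12 (1974), pp. 268–285.

[21] A. Saxena, P. Bonami and J. Lee, *Convex relaxations of non-convex mixed integer quadratically constrained programs: Extended formulations*, Math. Program., 124 (2010), pp. 383–411.

[22] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*, Proc. 49th IEEE Symposium on Foundations of Computer Science, 2008.

[23] J. F. Sturm and S. Zhang, *On cones of nonnegative quadratic functions*, Math. Oper. Res., 28 (2003), pp. 246–267.

[24] A. Wigderson and D. Xiao, *Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications*, Theory Comput., 4 (2008), pp. 53–76.
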